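\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Supercritical Continuous-Time SIS Model\\ on the Square Lattice Forgets Its Infection Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the source of a Susceptible-Infected-Susceptible (SIS) infection can be identified from a late snapshot of a spatial network. For the continuous-time SIS model on the square lattice, the answer is no at every infection rate above the epidemic threshold. Given that the infection has not died out, the snapshots produced by any two fixed finite sets of sources become indistinguishable in total variation. Hence the error of the Jordan infection center, and of every other estimator that commutes with translations, tends to infinity in probability, even if the infection rate and the elapsed time are known.
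\end{abstract}

\section{Introduction}

Many infections leave no lasting immunity. A patient who has been cured, or a computer that has been cleaned, can catch the same infection again from a neighbor. The Susceptible-Infected-Susceptible (SIS) model describes this situation, and its continuous-time version is known in probability as the contact process \cite{Liggett}. An investigator who arrives late sees which nodes are infected now, and would like to know where the outbreak began. Recovered nodes carry no trace of their past, so it is not clear that the snapshot holds this information.

Work on source identification has mostly concerned trees. For the Susceptible-Infected (SI) model, Shah and Zaman \cite{SZ} showed that the source can be detected with positive probability on regular trees of degree at least three, but not on the line. Khim and Loh \cite{KL} constructed confidence sets of bounded size on such trees. Zhu and Ying \cite{ZY} proposed the Jordan infection center for the Susceptible-Infected-Recovered model. Luo and Tay \cite{LT} posed the problem for the SIS model, arrived at the same estimator on regular trees, and left general networks for future work (see also \cite{LTL}).

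Less is known about when all estimators must fail. Ahlberg \cite{Ahl} coupled SI infections with different sources so that they eventually coincide, on essentially one-dimensional graphs. Goenka, Keevash and Przyby{\l}owski \cite{GKP} showed that the trace of a recurrent random walk on a transitive graph does not reveal its starting point. For the contact process on a lattice, the complete convergence and shape theorems \cite{BG,DG,Dur} show that the source is forgotten in the interior of the infected region. Differences between hitting times of nearby nodes are also known to be tight \cite{HHV}. These results leave open whether the boundary of the infected region remembers the source, and it is the boundary that the Jordan center uses.

In this paper, we settle the question for the continuous-time SIS model on $\Z^2$, at every supercritical infection rate. We prove that the law of the entire snapshot, conditioned to be non-empty, asymptotically does not depend on the finite set of sources (Theorem \ref{thm:main}). The use of continuous time matters. Under the slotted rule of \cite{LT} with a high infection probability, the conclusion is false (Proposition \ref{prop:slot}).

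The proof slows one epidemic, by a statistically invisible amount, until it merges with another. That a slowdown is cheap in two dimensions is the Mermin--Wagner idea behind fluctuation bounds in first-passage percolation \cite{NP,Cha,Elb}. Infections with slightly different rates were compared in \cite{HP}. These works concern growth without recovery, where fixed waiting times on the edges keep two epidemics within a bounded delay of each other. Reinfection destroys this representation. We replace it by a coupling in which the lagging epidemic replays the randomness of the leading one.

Section \ref{sec:model} describes the model and the known estimates that we use. Section \ref{sec:main} proves the main theorem, Section \ref{sec:est} draws its consequences for source estimators, and Section \ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:model}

The network is $\Z^2$, with origin $o$ and graph distance $d(y,z)=|y-z|$. Each node carries independent Poisson processes of \emph{marks}: recoveries at rate $1$, and arrows to each neighbor at rate $\lambda$. An arrow belongs to the node that it leaves. An \emph{open path} moves forward in time, may follow arrows, and meets no recovery mark. We write $(y,s)\to(z,s')$ if an open path joins these points. The infected set at time $t$, for a set of sources $A$, is
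\[
\xi^A_t=\{z:(y,0)\to(z,t)\text{ for some }y\in A\}.
\]
Throughout, $\lambda$ is fixed and exceeds the epidemic threshold $\lambda_c$, so that the infection survives with positive probability. The observer sees a sample from $P^A_t$, the law of $\xi^A_t$ given $\xi_t^A\neq\emptyset$.

The letters $c,C$ denote positive constants that may change from line to line. Let $\vartheta^A$ be the extinction time. We use the following known estimates, valid for all $\lambda>\lambda_c$ (see \cite{BG,DG,Dur} and \cite[Theorem I.2.30]{Liggett}):
\begin{equation}\label{eq:known}
\begin{gathered}
\P(t<\vartheta^{o}<\infty)\le Ce^{-ct},\qquad \P(\vartheta^A<\infty)\le e^{-c|A|},\\
\P(\vartheta^o=\infty,\ z\in\xi_t^{\Z^2}\setminus\xi^o_t)\le Ce^{-ct}\quad\text{for }|z|\le ct .
\end{gathered}
\end{equation}
Reversing time and all arrows preserves the law of the marks. With Harris' inequality, \eqref{eq:known} therefore gives
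\begin{equation}\label{eq:lower}
\P(z\in\xi^o_t)\ge c\quad\text{for }|z|\le ct .
\end{equation}
We also use Watanabe's characterization of Poisson processes and Girsanov's formula for point processes \cite{Bre}, and the multivariate Mecke formula \cite{LP}.

\begin{lemma}\label{lem:reg}
There is an integer $\kappa\ge10$ with the following property. For each $j\ge1$, one can declare points of $\Z^2\times\Z$ to be \emph{$j$-bad}, by a rule that depends only on the marks within distance $\kappa j$, so that a point is $j$-bad with probability at most $Ce^{-cj}$. The following statements hold if there is no $j$-bad point within distance $\kappa j$ of the path or segment concerned.
\begin{enumerate}[(R1)]
\item An open path of duration $t$ moves a distance at most $\kappa\max(t,j)$.
\item Consider a segment from $(y,s)$ to $(z,s')$ with $s'-s\ge\kappa(j+|y-z|)$. If an open path of duration $j$ starts at $(y,s)$ and another ends at $(z,s')$, then $(y,s)\to(z,s')$.
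\item A segment $\{z\}\times[s,s+j]$ contains the start of an open path of duration $3j$, and also the end of one.
\end{enumerate}
\end{lemma}

\begin{proof}
For durations up to $j$, path counting gives (R1) with exponentially small failure probability. For (R3), restart the process from $z$ whenever it dies. By \eqref{eq:known}, the time of the last restart has an exponential tail. Time reversal gives the other half of (R3).

Now fix the two points in (R2). Outside an event of probability $Ce^{-cj}$, a path of duration $j$ from $(y,s)$ implies survival, and a path of duration $j$ into $(z,s')$ implies a path from $\Z^2\times\{s\}$. The last bound in \eqref{eq:known} then gives the connection. We may round to integer times along the two paths, so a union bound treats all pairs within distance $O(j)$ of a given point. By (R1), the connections are local.

Call a point bad if one of these local statements fails near it. The general statements follow by concatenation, using midpoints of the paths in (R3) as stepping stones and enlarging $\kappa$.
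\end{proof}

\section{Loss of source information on the square lattice}\label{sec:main}

Until the last step of the proof of Theorem \ref{thm:main}, the origin is kept infected at all times. That is, infecting paths may also start anywhere on $\{o\}\times[0,\infty)$. We write $\bar\xi^A$ for this process, fix a finite set $A\ni o$, and compare $\bar\xi^A$ with $\bar\xi^{o}$.

We first couple them so that the lead of the first process is at most logarithmic in time. We then measure the expected lead at a distant node, and show that a slight damping reduces it in proportion to its size. Finally, we apply the damping until the two processes coincide.

\subsection{A coupling with logarithmic lead}

Fix an integer $J\ge2$, and let $i_0\to\infty$. Put $T_i=\exp(2^i)$. For $i_0\le i\le 2Ji_0+4$, \emph{epoch} $i$ is the interval $[T_i,T_{i+1})$, except that epoch $i_0$ begins at time $0$. In epoch $i$ we use the parameters
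\[
T=T_i,\qquad k=C_0\log T,\qquad \rho=C_1k,\qquad K=C_2k,\qquad M=C_3\log K .
\]
Here $C_1$ is large in terms of $\kappa$, $C_2$ is large in terms of $C_1$, and $C_0,C_3$ are chosen later. The exponents in bounds such as $T^C$, $K^C$ and $e^{-cM}$ do not depend on $C_0$ or $C_3$. No constant depends on $J$.

For a process $X$, let $S^X(v)$ be the first infection time of $v$, and let $R^X_t$ be the set of nodes infected initially or at some time before $t$.

\begin{definition}\label{def:coupling}
Let $\alpha,\beta$ be independent families of marks. We build processes $X$ and $Y$ chronologically, from $X_0=A$ and $Y_0=\{o\}$.

A point $(v,t)$ is \emph{shared} if $d(v,R^Y_t)\le\rho$. It is \emph{recorded} if it is not shared and $v\in R^X_t$. In that case $(v,t+K)$ is a \emph{replay point}, with $K$ taken from the epoch of $t$.
\begin{itemize}
\item The process $Y$ uses the marks $\omega^Y$. These equal $\alpha$, except that at a replay point they are copied from $\beta$ at the recorded point.
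\item The process $X$ uses the marks $\omega^X$, subject to damping. These equal $\alpha$ at shared points and $\beta$ elsewhere.
\end{itemize}
A node $v$ is \emph{young} at time $t$ if $d(v,R^X_{t-K})>\rho$. \emph{Damping} acts only at young nodes of $X_{t-}\setminus Y_{t-}$, and only during $[T^{1.1},T^{1.9}]$. It has a predictable strength $\pi(v,t)\le 1/T$. Depending on the epoch, it either deletes each arrow from $v$ with probability $\pi$, or adds recoveries at $v$ at rate $\pi$. Its \emph{cost} is $\cC=\sum_v\int\pi(v,t)^2\,dt$, and $\cC_i$ is the part due to epoch $i$.
\end{definition}

Let $\cF_t$ be generated by all the randomness up to time $t$. Let $\cG_t\subset\cF_t$ be generated by $\alpha$ up to time $t$, and by $\beta$ and the damping randomness at the times $s$ with $s+K(s)\le t$. Then $Y$ is adapted to $\cG$, and so is the set of young nodes. We extend all marks independently to negative times.

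\begin{lemma}\label{lem:marg}
\begin{enumerate}[(a)]
\item The marks $\omega^X$ are standard Poisson marks relative to $\cF$, and the marks $\omega^Y$ are standard relative to $\cG$. In particular, $Y$ has the law of $\bar\xi^o$.
\item For every $\varepsilon>0$, the total variation distance between the laws of $X$ and $\bar\xi^A$ is at most $\P(\cC>\varepsilon)+C\sqrt\varepsilon$.
\item Suppose that an event depends on a region of volume at most $K^C$ and has probability $q$ for standard marks. For the damped marks, its probability given the past of the region is at most $2\sqrt q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The shared points form an $\cF$-predictable set, and the replay points form a $\cG$-predictable set. Both $\alpha$ and the delayed copy of $\beta$ are Poisson relative to $\cG$. So $\omega^X$ and $\omega^Y$ have the standard intensities, and (a) follows from Watanabe's theorem.

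For (b), switch off the damping when its cost reaches $\varepsilon$. By Girsanov's formula, the relative entropy of the damped marks is then at most $C\varepsilon$. Pinsker's inequality gives the claim.

For (c), compare with the system in which damping is switched off inside the region. The likelihood ratio has second moment at most $\exp(CK^C/T_{i_0}^2)\le4$, because $K=2^{O(Ji_0)}$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

Call epoch $i$ \emph{regular} if none of $\omega^Y$, $\omega^X$ and the damped $\omega^X$ has a $k$-bad point in $[-T^5,T^5]^3$. Let $G_i\in\cG_{2T_i}$ be the event that all epochs up to $i-3$ are regular. \emph{When we analyze epoch $i$, all probabilities and expectations are restricted to $G_i$.}

On $G_i$, all epochs up to $i+1$ are regular except with probability $O(T^{C-cC_0})$. We call quantities of this order \emph{negligible}, and likewise random errors with negligible expectation. We choose $C_0$ so that all of them are at most $T^{-100}$. The symbols $\approx$ and $\lesssim$ denote equality and inequality up to negligible additive errors. The random variables that we integrate have moments polynomial in $T$, so events of negligible probability can be discarded.

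Put $\kappa_1=10\kappa^2$. A point $(z,s')$ is \emph{covered} by a process if the process infected some node $y$ at a time $s$ with $s'\ge s+\kappa_1(k+|y-z|)$. In the absence of $k$-bad points, the following holds.
\begin{quote}
(C) If $(z,s')$ is covered, then $z$ has been infected before time $s'$. Moreover, every open path of duration $k$ that starts or ends at $(z,s')$ ends at an infected point.
\end{quote}
Indeed, an open path of duration $k$ starts from an infected point within distance $2\kappa k$ of $y$, no later than time $s+k$. It is either a piece of the path that infected $y$, or a path from the origin given by (R3). Now apply (R2), together with (R3) at $z$ for the first claim.

\begin{lemma}\label{lem:sandwich}
Suppose that all epochs up to that of $t$ are regular. Then
\begin{enumerate}[(a)]
\item $R^X_t\subset R^Y_{t+K}$, and so every node of $R_t^X$ is within distance $\kappa K$ of $R^Y_t$;
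\item for every $v\in Y_t\setminus X_t$, the point $(v,t)$ is covered by $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove (a). An infecting path of $X$ starts at a shared point, and after its last shared point it is recorded. Cut the recorded part into pieces at the epoch boundaries. The copy of each piece, delayed by $K$, is open for $\omega^Y$.

Suppose that a piece starts at $(z,s)$ with $d(z,R^Y_{s+K/2})\le\rho+1$, as the first piece does. Since $C_2$ is large, the first $k$ time units of the delayed copy are covered by $Y$. By (C), these nodes have been infected by $Y$, and the rest of the copy lies in $Y$. Thus $Y$ reaches every node of the piece with delay at most $K$. Since $K$ doubles at an epoch boundary, the next piece satisfies the same hypothesis. This proves the inclusion, and (R1) gives the distance bound.

For (b), take the path by which $Y$ infects $(v,t)$. Its points are shared and undamped. If it has no replay point, then $v\in X_t$. Otherwise, it is open for $X$ after its last replay point $(z,s)$, and $z\in R^X_{s-K/2}$. So the next $k$ time units of the path are covered by $X$. If $t\ge s+k$, then (C) gives $v\in X_t$. If $t<s+k$, then $(v,t)$ is covered.
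\end{proof}

Lemma \ref{lem:sandwich} says that $X$ is never more than $K$ time units ahead of $Y$, and is never behind it at the front.

\subsection{The lead at a distant node}

Fix a time $r\ge T_{i_0}$ and a node $x$ with $|x|\ge r^{1.01}$. Let $\eta$ be a fresh family of marks after time $r$. The \emph{continued} processes follow $X$ and $Y$ up to time $r$, and both use $\eta$ afterwards.

\begin{definition}
For $a\ge0$, call $(x,r+a)$ the \emph{target}. The \emph{dual} at \emph{age} $b\le a$ is
\[
D_b=\{z:(z,r+a-b)\to(x,r+a)\text{ in }\eta\}.
\]
It is an SIS process started from $\{x\}$. Let $\zeta$ be the first age at which it contains $o$. For an event $\mathsf A$, put
\[
\mu(\mathsf A)=\int_0^\infty\P(\mathsf A,\ \zeta>a\mid\cF_r)\,da .
\]
Let $\sE$ be the event that $\zeta>a$ and that $D_a$ meets $X_r$ but not $Y_r$. The \emph{lead} at $x$ is $\Psi_r=\mu(\sE)$. We also put $H(B)=\mu(D_a\cap B\neq\emptyset)$.
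\end{definition}

Thus $\Psi_r$ is the expected total time for which the continued $X$ infects $x$ and the continued $Y$ does not. Note that greater ages correspond to earlier times.

If the dual is within distance $d\ge1$ of $o$, then by \eqref{eq:lower} it reaches $o$ within time $Cd$ with probability at least $c$. Hence, from any initial state of the dual,
\begin{equation}\label{eq:occ}
\mu\big(d(o,D_a)\le d\big)\le Cd .
\end{equation}
Let $\Lambda$ be the ball of radius $r^{1.005}$ about $o$. It contains $X_r\cup Y_r$ outside a negligible event. From now on, we apply $\mu$ only to events on which the dual visits $\Lambda$ at some time in $[r,r+T^4]$.

\begin{lemma}\label{lem:dual}
Statements (a)--(c) hold outside a set of negligible $\E\mu$-measure.
\begin{enumerate}[(a)]
\item Any prescribed event of negligible probability that is determined by time $2T^5$ fails. In particular, the continued marks have no $k$-bad point in $[-T^5,T^5]^3$. Also, the dual visits $\Lambda$ at no time later than $r+T^4$.
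\item If the dual visits a point of $\Lambda\times[r,\infty)$ that is covered by a continued process, then that process infects the target.
\item On $\sE$, let $\tau$ be the first age at which the dual meets $X_r\setminus Y_r$. Then $a-\tau\le CK$, and all nodes of $X_r\cup Y_r$ visited up to age $\tau$ are young at time $r$.
\end{enumerate}
Moreover, $H(X_r)-H(Y_r)\approx\Psi_r\lesssim CK$ and $\mu(|D_a\cap X_r|=1)\lesssim Ck$.
\end{lemma}

\begin{proof}
Let the event in (a) have probability $q$. Ages with $r+a\le2T^5$ contribute at most $2T^5q$. For greater ages, the state of the dual at time $2T^5$ is independent of the event. By \eqref{eq:occ}, states within distance $T^6$ of $o$ contribute at most $CT^6q$. States at a distance in $[d,2d]$ with $d\ge T^6$ reach $\Lambda$ with probability at most $e^{-cd}$, and so contribute at most $Cde^{-cd}$. This proves the first claim.

By (R1), a path from $\Lambda$ to the target lasts much longer than $K$. If the dual visits $\Lambda$ at a time in $[r+T^4-1,r+T^4]$, then (R3) at the origin and (R2) force $\zeta\le a$. Hence the probability that the dual visits $\Lambda$ and then avoids $o$ for a duration $T^4$ is negligible. By the Markov property and the bounds above, the ages after that have negligible measure. This proves (a).

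Statement (b) follows from (C). With Lemma \ref{lem:sandwich}(b), it shows that the event that $D_a$ meets $Y_r$ but not $X_r$ is negligible. Hence $H(X_r)-H(Y_r)\approx\Psi_r$. With Lemma \ref{lem:sandwich}(a), it gives $a-\tau\le CK$ on $\sE$, and so $\Psi_r\lesssim CK$.

To finish (c), note that by (b), on $\sE$ the dual meets $X_r\cup Y_r$ at no age before $\tau-\kappa_1k$. Suppose that it visits $(z,s)$ at an age at most $\tau$, with $z\in\Lambda$ not young. Follow the path towards the target to a point $(z',s+4\kappa_1k)$. By (R3), an open path of duration $3k$ for the continued $X$ leaves $z'$ during $[r-2k,r-k]$. Its position $y$ at time $r$ is within distance $\rho+Ck$ of $R^X_{r-K}$. So $(y,r)$ is covered, and $y\in X_r$ by (C). Since $|y-z'|\le2\kappa k$, (R3) and (R2) give a path from $y$ to $(z',s+4\kappa_1k)$ that starts after time $s+2\kappa_1k$. The dual therefore meets $X_r$ by age $\tau-2\kappa_1k$, a contradiction.

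For the last claim, let $\sigma$ be the first age at which the dual meets $X_r$. By (b), the ages after $\sigma+\kappa_1k$ at which it misses $X_r$ have negligible measure. While $|D_a\cap X_r|=1$, a period of missing begins at rate $1$, and such a period ends at rate at most $4\lambda|X_r|$. So the ages after $\sigma+\kappa_1k$ with $|D_a\cap X_r|=1$ also have negligible measure.
\end{proof}

We next compute the effect of damping. We have $H(B)=\int_0^\infty[\P(x\in\bar\xi^B_a)-\P(x\in\bar\xi_a^o)]\,da$. So the generator of $\bar\xi$ sends $H$ to $\theta-\one\{x\in B\}$, where $\theta=\P(\zeta<\infty)$. Hence
\begin{equation}\label{eq:mart}
H(X_t)-\theta t+\int_0^t\big(\one\{x\in X_r\}+g_r\big)dr,\qquad H(Y_t)-\theta t+\int_0^t\one\{x\in Y_r\}\,dr
\end{equation}
are martingales for $\cF$ and $\cG$ respectively. For deleted arrows and for added recoveries, the \emph{loss rate} $g_r$ is respectively
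\begin{equation}\label{eq:loss}
\lambda\sum_v\pi(v,r)\sum_{z\sim v}\mu(z\in D_a,\ D_a\cap X_r=\emptyset)\qquad\text{and}\qquad\sum_v\pi(v,r)\,\mu(D_a\cap X_r=\{v\}).
\end{equation}
The first expression counts transitions of the dual from missing $X_r$ to meeting it. Their expected number is at most $1+\mu(|D_a\cap X_r|=1)$. In both cases, therefore, $g_r\lesssim Ck\max_v\pi(v,r)$.

Write $\psi(r)=\E\Psi_r$, and let $m_i$ be the supremum of $\E[\Psi_{2T_i};G_i]$ over all $x$ with $|x|\ge(2T_i)^{1.01}$. In the analysis of epoch $i$, we always take $|x|\ge(2T_{i+1})^{1.01}$.

\begin{lemma}\label{lem:count}
\begin{enumerate}[(a)]
\item For $2T_i\le t\le t'\le2T_{i+1}$, we have $\psi(t')\approx\psi(t)-\E\int_t^{t'}g_r\,dr$. Also, $m_{i_0}\le C_A$ for a constant depending on $A$.
\item For every node $v$, the expected time in $[T^{1.05},T^{1.95}]$ during which $v$ is a young node of $X\setminus Y$ is $\lesssim m_i$.
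\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:occ}, \eqref{eq:mart} and Lemma \ref{lem:dual}, since $x$ is reached by time $2T_{i+1}$ only with negligible probability.

For (b), we may assume that $|v|\ge(2T)^{1.01}$, because by (C) nodes closer to the origin are not young. Suppose that $v\in X_r\setminus Y_r$ is young. Then $\omega^X$ connects $X_{r-k}$ to $(v,r)$. It does not connect $Y_{r-k}$ to $(v,r)$. Indeed, such a path would stay within distance $\kappa k$ of $v$, where there are no replay points, and by induction along the path it would be shared and open for $Y$.

Put $h_a(B)=\P(v\in\bar\xi_a^B)$. The opposite event, that $Y_{r-k}$ is connected to $(v,r)$ and $X_{r-k}$ is not, is negligible by Lemma \ref{lem:sandwich}(b) and (C). So the probability that $v$ is a young node of $X_r\setminus Y_r$ is
\[
\lesssim\E\big[h_k(X_{r-k})-h_k(Y_{r-k})\big]\le\E\big[h_{r-2T}(X_{2T})-h_{r-2T}(Y_{2T})\big].
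\]
The second inequality uses Lemma \ref{lem:marg}(a) and the fact that damping only removes infections. The integral of the right side over $r$ is at most $m_i$.
\end{proof}

\subsection{How the dual meets the two epidemics}

To make the lead decay, we must bound $\Psi_r$ by the loss rate. The difficulty is that on $\sE$ the dual may have touched $Y_r$ and died there before it reached $X_r\setminus Y_r$. Such histories do not contribute directly to \eqref{eq:loss}. Our first lemma erases a few such contacts.

\begin{lemma}\label{lem:erase}
Let $V,B\subset\Lambda$ be disjoint $\cF_r$-measurable sets, let $V'\subset V$, and let $1\le n\le K$. Let $q$ be the probability, given $\cF_r$, that the dual first enters $V$ at a node of $V'$, before age $\zeta$, having visited fewer than $n$ nodes of $B$. Then $q\lesssim K^{Cn}\mu(\mathsf A)$ for each of the following events $\mathsf A$:
\begin{enumerate}[(i)]
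\item $D_a\cap(V\cup B)$ is a single node of $V'$;
\item $D_a\cap(V\cup B)=\emptyset$, and the dual visited $V'$ at an age in $[a-1,a]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the reversed marks, which drive the dual. For $v\in V'\setminus\{o\}$ and $z\sim v$, let $\mathsf A_{z,v}$ be the event that $z\in D_a$, and that by age $a$ the dual has visited no node of $V$ and fewer than $n$ nodes of $B$. Then $q=\lambda\sum_{z,v}\mu(\mathsf A_{z,v})$.

Fix $h\in(0,1)$ so small that the edges carrying an arrow during $[a-h,a]$ form subcritical percolation clusters. By Lemma \ref{lem:dual}(a), we may assume that $a\ge h$ and that each cluster within distance $1$ of $\Lambda$ carries at most $k$ marks in this interval.

Condition on the marks before age $a-h$, on the clusters, and on the ordered list of marks in each cluster. This determines $\mathsf A_{z,v}$ and the set $Z=(D_a\cap B)\cup\{z,v\}$, which has at most $n+1$ nodes. The ages of the marks in each cluster remain uniform order statistics. Put $\delta=h/(2(n+1)k)$. With conditional probability at least $1/2$, no mark touches $Z$ during $(a-\delta,a]$.

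In that case, insert an arrow from $z$ to $v$ in the first half of this interval. In the second half, insert a recovery at each node of $D_a\cap B$, and for (ii) also at $v$. The result lies in $\mathsf A$. Each outcome arises in at most $2^n$ ways, because the arrow is the first entry into $V$, and each recovery inserted in $B$ is the last mark at one of fewer than $n$ visited nodes. Mecke's formula gives $\frac12(\delta/2)^{n+1}q\lesssim2^n\mu(\mathsf A)$.
\end{proof}

The next lemma sharpens Lemma \ref{lem:dual}(b) from scale $k$ to scale $M$, at the price of a larger error.

\begin{lemma}\label{lem:miss}
Let $\xi$ be either continued process. Let $\mathsf M$ be the event that $\xi$ does not infect the target, although there are times $s\le r\le s'\le r+K^2$, a node $y\in\xi_s$ and a point $(z,s')$ of the dual with
\[
s'-s\ge M+4\kappa_1|y-z| .
\]
Then $\E\mu(\mathsf M)\le K^Ce^{-cM}$.
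\end{lemma}

\begin{proof}
A union bound over $y$ would be too costly, so we begin with a substitute for it. We use the filtration $\cF$ for $X$ and $\cG$ for $Y$, extended by $\eta$ after time $r$. Lemma \ref{lem:marg}(c) transfers the local estimates below to damped marks.

Fix an integer $j$, and call a point \emph{long} if an open path of duration $j$ starts there. Given a set $F$ of nodes and a time $s_1$, let $\cU$ consist of the points within distance $\kappa j+1$ of $F$ at times in $[s_1-j,s_1+1]$. Suppose that each $e\in\cU$ has an event $Q_e$ with $\P(e\text{ long},\ Q_e^c\mid\text{past of }e)\le Ce^{-cj}$. We claim that, with new constants,
\begin{equation}\label{eq:select}
\P\big(\xi\text{ meets }F\times[s_1,s_1+1],\text{ and }Q_e\text{ fails for all infected }e\in\cU\big)\le Ce^{-cj}.
\end{equation}
To see this, list the infected points of $\cU$ at time $s_1-j$, and then the new infections in $\cU$ in chronological order. Stop when $j$ nodes of $\cU$ are infected at once, and add $j$ such points to the list. If this happens at the start, list only these $j$ points. Until we stop, recoveries in $\cU$ occur at total rate less than $j$. So the expected length of the list is $O(j^2)$.

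If we stop, one of the last $j$ points is long except with probability $Ce^{-cj}$, by \eqref{eq:known}. If we do not stop and $\xi$ meets $F\times[s_1,s_1+1]$, then the infecting path crosses $\cU$ from its bottom or its side. So some listed point is long, or starts a path that violates (R1). A union bound over the list proves \eqref{eq:select}. The same argument applies to the dual, with time reversed.

We now bound $\mathsf M$. By Lemma \ref{lem:dual}(b), we may assume that $s'-s\le2\kappa_1k$ and that $y$ is at distance more than $K$ from the origin. Fix $s_1<r\le s_2$ in $r+\Z$ with $s\in[s_1,s_1+1]$ and $s'\in[s_2,s_2+1]$. There are $O(k^2)$ choices. Put $j=\lfloor(s_2-s_1)/(4\kappa_1)\rfloor$, so that $j\ge cM$ and $|y-z|\le2j$. Let $\cP$ be the past at time $s_1+j+1$.

For a point $e$ with time in $[s_1-j,s_1+1]$, let $Z_e$ be the event that there is a point $e'$ with the following properties: its time is in $[s_2,s_2+j+1]$, its node is within distance $4\kappa j$ of that of $e$, an open path of duration $j$ ends there, and $e\not\to e'$. The event $\{e\text{ long}\}\cap Z_e$ depends only on marks after $e$, and has probability at most $Ce^{-cj}$ by (R2). Put $Q_e=\{\P(Z_e\mid\cP)\le e^{-cj/2}\}$. By Markov's inequality, these events satisfy the hypothesis of \eqref{eq:select}.

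Let $F$ consist of the nodes that are farther than $K$ from $o$ and within distance $2j$ of a node visited by the dual during $[s_2,s_2+1]$. This set is independent of $\cP$. By \eqref{eq:select}, we may assume that $Q_e$ holds for an infected $e\in\cU$. Then during $[s_2,s_2+1]$ the dual meets the $\cP$-measurable set $F'$ of nodes within distance $(\kappa+2)j+1$ of some infected $e$ for which $Q_e$ holds.

Now condition on $\cP$, and apply \eqref{eq:select} to the dual and $F'$, with the events ``$\xi$ infects $e'$''. The hypothesis holds by the definition of $Q_e$. So $\xi$ meets the dual, and hence infects the target, except with probability $Ce^{-cj}$. For each $a$, this gives the bound $Ck^2e^{-cM}$.

It remains to integrate over $a$. The argument is also valid conditionally on the past at time $r_-=r-4\kappa_1k$ and on the marks after time $r+4\kappa_1k$. Let $\sigma$ be the first age at which the dual is within distance $Ck$ of $R^\xi_{r_-}$. By (R1) and Lemma \ref{lem:dual}(b), outside a negligible set $\mathsf M$ requires $4\kappa_1k\le a-\sigma\le C'k$, for suitable $C$ and $C'$. This condition is determined by the conditioning, and its probability has integral at most $C'k$ over $a$. The lemma follows.
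\end{proof}

We now show that histories with many contacts carry only a small \emph{fraction} of the lead. Let $\Psi^{(n)}_r$ be the $\mu$-measure of the part of $\sE$ on which the dual visits at least $n$ nodes of $Y_r$ before age $\tau$. Each such contact makes the lead correlate with a local function of the marks, whereas a sum of many local functions is concentrated. The argument is in the spirit of Talagrand's level-one inequality \cite{Tal}.

\begin{proposition}\label{prop:many}
Let $L\ge1$ and $t_1=2e^Lt_0$, with $[t_0,t_1]\subset[T^{1.1},T^{1.9}]$. Let $p(r)=1/(Lr)$ on $[t_0,e^Lt_0]$ and $p=0$ elsewhere, so that $\int p=1$. Let $K^{0.1}\le u\le30\log T$, and suppose that $\pi(v,r)\le e^{u/2}p(r)$ on $[t_0,t_1]$. Then for $1\le n\le K$,
\[
n\int p(r)\,\E\Psi^{(n)}_r\,dr\le CM^5\sqrt{u/L}\;\psi(t_0)+e^{-2u}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: local functions.} Fix $r$. Call $(z,j)$ \emph{admissible} if $z\in Y_r$ is young, $|z|\le\kappa r$, $j\ge0$ is an integer, and
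\[
\ell=j+\lceil r-S^Y(z)\rceil\le\kappa_1k+1 .
\]
This is a $\cG_r$-measurable condition. Let $U$ be the event that $(z,r)\to(z,s)$ in $\eta$ for all $s\in[r+j,r+j+1]$, by paths within distance $C(j+1)$ of $z$. By \eqref{eq:lower} and path counting, $\P(U)\ge c_0>0$ when $C$ is large.

Conditioning on $U$ multiplies the intensity of a mark by the ratio of the conditional probabilities of $U$ just after and just before it. This probability is an increasing function of the set reached from $(z,r)$ within the allowed distance. The ratio is therefore at least $1$ for arrows, at most $1$ for recoveries, and equal to $1$ for marks outside that set. So we can obtain marks $\eta^+$ of law $\P(\cdot\mid U)$ from $\eta$ by adding arrows and deleting recoveries, only at points reached from $(z,r)$ in $\eta^+$. Since $z\in Y_r$, this coupling has two properties.
\begin{itemize}
\item If $\sE$ holds for $\eta^+$, then no open path to the target uses an altered point, so $\sE$ holds for $\eta$.
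\item If the dual of $\eta$ visits $z$ during $[r+j,r+j+1]$, then $\sE$ fails for $\eta^+$.
\end{itemize}

If $\ell\le M$, let $\cB$ be the sure event. Otherwise, let $\cB$ be the event that the marks of the continued $Y$ have an $(\ell/\kappa_1)$-bad point within distance $2\ell$ of $(z,r)$. If $\sE$ holds and the dual visits $z$ during $[r+j,r+j+1]$, then $\cB$ holds, outside a negligible set. Otherwise (R1) and (R2) would join the path that first infected $z$ in $Y$ to the path from $z$ to the target.

Given $\cG_r$, define a function $\phi_{r,z,j}$ of $\eta$ by requiring, for all bounded $f$,
\[
\E[\phi_{r,z,j}(\eta)f(\eta)\mid\cG_r]=\E\big[\one_{\cB}\,(f(\eta)-f(\eta^+))\mid\cG_r\big].
\]
Since the law of $\eta^+$ has density at most $1/c_0$, this function exists and is bounded by $1/c_0$. It has mean zero and variance at most $C\,\P(\cB\mid\cG_r)$. It depends only on marks within distance $C(\ell+1)$ of $(z,r)$.

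Call $r$ \emph{heavy} if $Y$ infects more than $r^{3/2}$ new nodes during $[r-2\kappa_1k,r]$. Put $\phi_r=n$ if $r$ is heavy. Otherwise, let $\phi_r$ be the sum of $\phi_{r,z,j}$ over admissible pairs. By Lemma \ref{lem:dual}(b) and (c), every visit to $Y_r$ before age $\tau$ on $\sE$ corresponds to an admissible pair. The two properties above give
\begin{equation}\label{eq:corr}
n\,\E\Psi_r^{(n)}\lesssim\E\int\phi_r(\eta)\one_{\sE}\,d\mu .
\end{equation}
By Hoeffding's inequality, applied to classes of terms that depend on disjoint regions, $|\phi_r|\le r^{0.8}$ outside a negligible event.

\emph{Step 2: the actual marks.} The function $\phi_r$ involves only times up to $r'=r+Ck$, and nodes within distance $Ck$ of a young node of $Y_r$. Since $C_1$ is large, these points are shared, and by (R1) none of them is a replay point. So $\phi_r(\omega^X)=\phi_r(\omega^Y)$ outside a negligible event, and we now write $\phi_r$ for this value. Put
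\[
W=H(X_{t_1})-H(Y_{t_1})+\int_{t_0}^{t_1}g_s\,ds .
\]
Then $0\lesssim W\lesssim e^u$ and $\E W\approx\psi(t_0)$.

In $\E[\phi_rW]$, the term $\int_{t_0}^rg_s\,ds$ contributes a non-negative amount. For the other terms we use the two martingales in \eqref{eq:mart}, each in its own filtration, to move from time $t_1$ back to $r'$. This gives
\[
\E[\phi_rW]\gtrsim\E\Big[\phi_r\Big(H(X_{r'})+\int_r^{r'}g_s\,ds-H(Y_{r'})\Big)\Big].
\]
Let $X^0$ evolve from $X_r$ under $\omega^X$ without damping. The variables $H(X^0_{r'})-H(X_{r'})$ and $\int_r^{r'}g_s\,ds$ are non-negative and have the same mean, up to a negligible error. So replacing $H(X_{r'})+\int_r^{r'}g_s\,ds$ by $H(X^0_{r'})$ costs at most $2r^{0.8}\,\E\int_r^{r'}g_s\,ds$.

By Lemma \ref{lem:marg}(a), we may substitute $\eta$ for $\omega^X$ in $\E[\phi_rH(X^0_{r'})]$, and separately for $\omega^Y$ in $\E[\phi_rH(Y_{r'})]$. The difference of these two terms is then the right side of \eqref{eq:corr}, up to a negligible error. Put $\Phi=\int p(r)\phi_r\,dr$. Integrating against $p$ gives
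\begin{equation}\label{eq:PhiW}
n\int p(r)\,\E\Psi_r^{(n)}\,dr\lesssim\E[\Phi W]+CkT^{-0.2}\,\psi(t_0).
\end{equation}

\emph{Step 3: concentration of $\Phi$.} By (R1), the heavy times in $[t,2t]$ have total length at most $Ck\sqrt t$. They contribute at most $T^{-0.4}$ to $\Phi$. For the other times, by convexity it suffices to treat sums over $r$ in an arbitrary translate of $\Z$. We use the marks $\omega^Y$ and the filtration $\cG$. Let $\bar p(z)$ be the maximum of $p(r)$ over $r\ge|z|/\kappa$. Because the lattice is two-dimensional,
\begin{equation}\label{eq:energy}
\sum_z\bar p(z)^2\le C/L .
\end{equation}

First take the terms with $\ell\le M$. Split them into $O(M^4)$ classes according to $j$ and the residues of $r$ and $z$ modulo $\lceil CM\rceil$. Within a class, ordered by time, the terms are bounded martingale differences, and each $z$ occurs at most once. By Azuma's inequality and \eqref{eq:energy}, their total weighted sum $\Phi'$ satisfies
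\[
\E\big(|\Phi'|-CM^5\sqrt{u/L}\big)^+\le e^{-4u}.
\]

Next take the terms with $\ell>M$, split into $O(k^4)$ classes in the same way. Let $q_{z,r}$ be the probability, given $\cG_r$, of the union of the events $\cB$ at $(z,r)$ over all $M<\ell\le\kappa_1k+1$. It is a function of the marks within distance $4\kappa_1k$ of $(z,r)$, and its mean is at most $K^{-100}$ when $C_3$ is large.

Let $S'(z)$ be the first time that $R^Y$ comes within distance $5\kappa\kappa_1k$ of $z$. By (R1) and (C), an admissible pair has $4\kappa_1k\le r-S'(z)\le Ck$. This condition is decided before the marks that determine $q_{z,r}$ appear. Consider the sum of $p(r)^2q_{z,r}$ over all $(z,r)$ that satisfy it and have $|z|\le\kappa r$. Its weights total at most $Ck$, and each is at most $T^{-2}$. Azuma's inequality in each class shows that the sum is at most $K^{-98}$ outside a negligible event.

This bounds the sum of conditional variances in each class by $CK^{-98}$. The increments are at most $C/T$. By Freedman's inequality, the terms with $\ell>M$ total at most $1/K$ outside a negligible event.

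We conclude that $\E(|\Phi|-CM^5\sqrt{u/L})^+\lesssim e^{-4u}$. Hence $\E[\Phi W]\lesssim CM^5\sqrt{u/L}\,\psi(t_0)+e^{-3u}$, and \eqref{eq:PhiW} completes the proof.
\end{proof}

\subsection{Removing the lead}

We use two damping schemes. The first is economical enough to apply when the expected lead is of constant order. It acts only on recently infected nodes, in proportion to their distance from $Y$.

\begin{proposition}\label{prop:slow}
For $\gamma>0$ in any fixed bounded range, the damping in epoch $i$ can be chosen so that
\[
m_{i+1}\le\frac{m_i}{1+\gamma/2}+K^Ce^{-cM},\qquad\E\,\cC_i\le C\gamma^2M\big(m_i+M^2/K\big).
\]
\end{proposition}

\begin{proof}
Take $t_0=T^{1.1}$ and $L=\frac12\log T$, with $p$ and $t_1$ as in Proposition \ref{prop:many}. Let $w(v,r)=\min(d(v,R^Y_r),\lceil\kappa K\rceil)$. At young nodes of $X\setminus Y$ with $r-S^X(v)\le M$, delete arrows with probability
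\[
\pi(v,r)=\gamma\,p(r)\,\big(M+4\kappa_1w(v,r)\big).
\]

We first bound the lead. On the part of $\sE$ not counted by $\Psi_r^{(1)}$, the first node of $X_r\cup Y_r$ visited by the dual is a young node $v\in X_r\setminus Y_r$. By Lemma \ref{lem:miss} for $Y$, we may assume that $a-\tau\le M+4\kappa_1w(v,r)$.

Apply Lemma \ref{lem:erase}(ii) with $n=1$, $V=V'=\{v\in X_r:r-S^X(v)>M\}$ and $B=X_r\setminus V$, and then Lemma \ref{lem:miss} for $X$. This shows that the first node lies in $V$ with probability at most $K^Ce^{-cM}$. Since $a-\tau\le CK$, we may discard this case as well.

For any other $v$, the probability that it is the first node is at most $\lambda\sum_{z\sim v}\mu(z\in D_a,\ D_a\cap X_r=\emptyset)$. Comparing with \eqref{eq:loss},
\[
p(r)\psi(r)\le p(r)\,\E\Psi^{(1)}_r+\gamma^{-1}\,\E g_r+p(r)K^Ce^{-cM}.
\]
Integrate over $r$, and use Lemma \ref{lem:count}(a) and Proposition \ref{prop:many} with $u=K^{0.1}$. We obtain
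\[
\gamma\,\psi(t_1)\lesssim\gamma K^{-0.4}\psi(t_0)+\psi(t_0)-\psi(t_1)+K^Ce^{-cM},
\]
which gives the first claim.

We now bound the cost. Let $v$ be a node with $S=S^X(v)\in[t_0-M,t_1]$, and put $w=w(v,S)$. Put $w=0$ for other nodes. Let $\epsilon$ be a small constant. By \eqref{eq:lower}, given $\cF_S$ the expected time that $v$ spends in $X$ during $[S,S+\epsilon w]$ is at least $cw$. Damping does not affect this bound, since with probability $1-o(1)$ it alters no mark in the relevant region. The node $v$ is young throughout this interval, because otherwise (C) would have infected it before time $S$.

Suppose that $w\ge M$ and that $Y$ reaches $v$ by time $S+\epsilon w$. Then some node $y$ at distance $w-1$ from $v$ is joined to $v$ by an $\omega^Y$-path during $[S^Y(y),S^Y(y)+\epsilon w]$. For each value of $w$, this has probability at most $Cwe^{-w}$, by path counting and the Markov property at $S^Y(y)$. Lemma \ref{lem:count}(b) now gives $\E[w;\,w\ge M]\le Cm_i+1/K$. Hence $\E w^2\le C(Km_i+M^2)$.

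Each node is damped for a time at most $M$, during which $w(v,r)\le w$ and $|v|\le2\kappa r$. As in \eqref{eq:energy}, it follows that $\E\,\cC_i\le C\gamma^2M(Km_i+M^2)/L$. Since $L\ge cK$, the proof is complete.
\end{proof}

The second scheme is costly, but it is fast. It becomes affordable once the lead is small.

\begin{proposition}\label{prop:fast}
There is a constant $C_*$, independent of $C_3$, with the following property. Let $K^{0.4}\le u\le30\log T$ and $n=\lceil uK^{-0.45}\rceil$. If $m_i\le1$, the damping in epoch $i$ can be chosen so that
\[
m_{i+1}\le e^{-u},\qquad\E\,\cC_i\lesssim K^{C_*n}m_i .
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:erase}(i) with $V=X_r\setminus Y_r$, with $V'$ the set of its young nodes, and with $B=Y_r$. Together with Lemma \ref{lem:dual}(c), this gives a constant $C_4$ such that
\begin{equation}\label{eq:few}
\Psi_r\lesssim\Psi^{(n)}_r+K^{C_4n}\sum_{v\in V'}\mu(D_a\cap X_r=\{v\}).
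\end{equation}
Let $N=\lceil200u/\log K\rceil$ and $L=(\log T)/(2N)\ge1$. The interval $[T^{1.1},T^{1.9}]$ contains $N$ consecutive windows $[t_0,t_1]$ as in Proposition \ref{prop:many}. In each window, add recoveries at all young nodes of $X\setminus Y$, at rate $\pi=K^{C_4n+1}p(r)$. This is at most $1/T$, and at most $e^{u/2}p(r)$.

Since $u/L\le Cu^2/K$, we have $CM^5\sqrt{u/L}\le nK^{-0.04}$. Integrate \eqref{eq:few} against $p$, and use \eqref{eq:loss}, Lemma \ref{lem:count}(a) and Proposition \ref{prop:many}. In each window,
\[
\psi(t_1)\le\big(K^{-0.04}+K^{-1}\big)\psi(t_0)+2e^{-2u}.
\]
After $N$ windows this gives $m_{i+1}\le e^{-u}$. By Lemma \ref{lem:count}(b), the expected cost is $\lesssim CK^{2C_4n+2}m_i\sum_{1\le|v|\le T^2}|v|^{-2}$, which is the second claim.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider the continuous-time SIS model on $\Z^2$ with $\lambda>\lambda_c$. For all finite non-empty sets $A,B\subset\Z^2$,
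\[
\lim_{t\to\infty}\big\|P^A_t-P^B_t\big\|_{\mathrm{TV}}=0 .
\]
\end{theorem}

\begin{proof}
We first choose the damping. Let $I=Ji_0$ and $b=C_*+1$, and take $C_3$ so large that the error in Proposition \ref{prop:slow} is at most $K^{-3b}$. Put
\[
\Pi_i=\Big(\frac{\log(I/i)}{\log J}\Big)^2\ \text{ for }i_0\le i<I,\qquad\Pi_i=4^{-b}\,\Pi_{i-1}\ \text{ for }I\le i\le2I .
\]
In the epochs $i<2I$, use Proposition \ref{prop:slow} with $1+\gamma_i/2=\Pi_i/\Pi_{i+1}$. The numbers $\gamma_i$ are bounded, and $\gamma_i\le C/(i\log(I/i))$ for $i\le I-2$. Since $1/\Pi_{i+1}\le Ci^44^{bi}$ and $K\ge2^i$, the sum over $i$ of $K^{-3b}/\Pi_{i+1}$ is $o(1)$. Hence $m_i\le(C_A+1)\Pi_i$. We have $M\le Ci$ and $\Pi_{I-1}\le C/I^2$, so the total expected cost of these epochs is at most
\[
C_A'\sum_{i=i_0}^{I-2}\frac1{i(\log J)^2}+o(1)\le\frac{C_A'}{\log J}+o(1).
\]
At epoch $2I$ we have $m_{2I}=O(K^{-b})$. In this epoch and the next two, use Proposition \ref{prop:fast} with $u=K^{0.4}$, $u=K^{0.8}$ and $u=30\log T$ in turn. The corresponding values of $n$ are $1$, $O(K^{0.35})$ and $O(K^{0.55})$. The values of $m_i$ at the start of these epochs are at most $O(K^{-b})$, $\exp(-(K/2)^{0.4})$ and $\exp(-(K/2)^{0.8})$. So each of the three epochs has expected cost $o(1)$.

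Now let $i=2I+3$ and $T=T_i$, so that $m_i\le T^{-15}$. Continue $X$ and $Y$ from time $2T$ with common marks, for a duration $a\in[T^2,2T^2]$. By the definition of $m_i$, we can choose $a$ so that, with probability $1-o(1)$, no node $x$ with $(2T)^{1.01}\le|x|\le T^3$ is then infected by $X$ alone. Nodes closer to the origin are covered by $Y$, and farther nodes are not reached. By Lemma \ref{lem:sandwich}(b) and (C), no node is infected by $Y$ alone. All epochs are regular with probability $1-o(1)$, so the two continued processes coincide with probability $1-o(1)$.

Apply Lemma \ref{lem:marg}(b) and Markov's inequality, and let $i_0\to\infty$ and then $J\to\infty$. Total variation distance does not increase under a Markov kernel. We conclude that for every finite $A\ni o$,
\begin{equation}\label{eq:bar}
\big\|\P(\bar\xi^A_t\in\cdot)-\P(\bar\xi^o_t\in\cdot)\big\|_{\mathrm{TV}}\to0 .
\end{equation}

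It remains to remove the permanent infection at the origin. Let $A$ be any finite non-empty set. For $t\ge2s$, let $\tilde\xi$ use the same marks and sources as $\xi^A$, with the origin kept infected during $[s,t/2]$. Any node of $\tilde\xi_t\setminus\xi^A_t$ is reached by a path from $(o,s')$ with $s\le s'\le t/2$. Suppose that $\xi^A$ survives, and apply (R1) and (R2) with $j=\sqrt{\lfloor s'\rfloor}$. For large $s$, this path lies in $\xi^A$ from time $s'+j$ on, unless there is a $j$-bad point within distance $Cs'$ of $(o,0)$. Summing over $\lfloor s'\rfloor$ gives
\[
\sup_{t\ge2s}\P\big(\vartheta^A=\infty,\ \tilde\xi_t\ne\xi^A_t\big)\to0\quad\text{as }s\to\infty .
\]
Fix $s$ and condition on $\xi^A_s$. By \eqref{eq:bar}, as $t\to\infty$ the law of $\tilde\xi_t$ is within $o(1)$ of a law $\nu_{s,t}$ that depends neither on $\xi^A_s$ nor on $A$. The events $\{\xi^A_s\ne\emptyset\}$, $\{\xi^A_t\ne\emptyset\}$ and $\{\vartheta^A=\infty\}$ have probability bounded away from $0$, and they differ by at most $\P(s<\vartheta^A<\infty)$. Hence $\limsup_t\|P^A_t-\nu_{s,t}\|_{\mathrm{TV}}\to0$ as $s\to\infty$. The same holds for $B$, which proves the theorem.
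\end{proof}

Theorem \ref{thm:main} allows $A$ and $B$ to have different sizes. A sufficiently late snapshot therefore cannot even distinguish one source from a fixed set of many sources.

\section{Consequences for Source Estimators}\label{sec:est}

The estimators below may be randomized, and may depend on $\lambda$ and $t$. Recall that a Jordan infection center is a node that minimizes the largest distance to an infected node.

\begin{corollary}
Consider the continuous-time SIS model on $\Z^2$ with $\lambda>\lambda_c$ and a single source, and condition on a non-empty snapshot at time $t$.
\begin{enumerate}[(a)]
\item Let the source be uniform on a fixed finite set $F$. Any rule that outputs at most $N$ nodes includes the source with probability at most $N/|F|+o(1)$ as $t\to\infty$.
\item For any estimator that commutes with translations, the distance to the source tends to infinity in probability. This applies to the Jordan center and to the distance center, with ties broken uniformly.
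\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, we may replace each $P^v_t$ with $v\in F$ by $P^o_t$, at a cost of $o(1)$. The output is then independent of the source, which gives (a). For (b), apply (a) to the ball of any fixed radius about the estimate. Its probability of containing the source does not depend on the source, and $F$ can be arbitrarily large.
\end{proof}

In the slotted model of \cite{LT}, each node that is infected or has an infected neighbor is infected in the next slot with probability $q$, independently of the others. The infection then moves at most one hop per slot. The following simple observation shows that Theorem \ref{thm:main} cannot extend to that model for all $q$.

\begin{proposition}\label{prop:slot}
Consider the slotted model on $\Z^2$, with $q$ above the threshold of oriented site percolation on $\Z^2$. Almost surely on survival, the Jordan infection centers stay within a bounded distance of the source at all times.
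\end{proposition}

\begin{proof}
Let the source be $o$, and fix $\epsilon\in\{-1,1\}^2$. Starting from an infected node, follow the transmissions that increase $\epsilon\cdot x$ by one in each slot. They form an oriented percolation cluster, which is infinite with positive probability. If the cluster dies, restart from any node that is infected at that time. On survival, some attempt succeeds.

So there is a finite random $\Delta$ such that $\max_x\epsilon\cdot x\ge t-\Delta$ for all $t$ and all four $\epsilon$, where the maximum is over the nodes infected at time $t$. The largest distance from a node $v$ to an infected node is then at least $t-\Delta+|v|$. For the source it is at most $t$. Hence every Jordan center $v$ has $|v|\le\Delta$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that a supercritical continuous-time SIS epidemic on the square lattice forgets its sources in total variation. In this setting, no refinement of the Jordan center can keep the error bounded, and neither can the maximum likelihood estimator. We have not determined the rate at which the information is lost. Our proof also does not cover the slotted model at or below the oriented percolation threshold, since Lemma \ref{lem:erase} relies on continuous time. Nor does it cover dimensions three and higher, where \eqref{eq:energy} fails. These are natural questions for future work.

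\end{document}
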